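# Polynomial feedback laws of size-independent degree match all feedback laws of bounded gain on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning of polynomial feedback laws for finite horizon problems is analyzed for networks of $N$ controlled agents. Drift and state costs are weighted averages of bounded Lipschitz pair interactions, the control cost is quadratic, and the initial states are independent Lipschitz images of Gaussians, for instance uniform. Errors are measured in expected cost per agent. We prove that, for every symmetric stochastic weight matrix, polynomials with $O(N)$ local monomials come within $\varepsilon$ of every feedback law with Lipschitz constant $L$. The degree, the coefficient bound and the number of training trajectories do not depend on $N$ or on the network. No convexity, smoothness of the value function or decay of sensitivity is assumed. Hence these polynomials are nearly optimal uniformly in $N$ if and only if some feedback laws of bounded gain are. This holds for all problems of the class on lattices and mean field networks, and it fails for a problem on expanders. The results concern global minimizers and give no useful rate in $\varepsilon$.

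## 1 Introduction

Optimal feedback laws are determined by a Hamilton–Jacobi–Bellman equation, which cannot be solved on a grid in high dimension. Kunisch and Vásquez-Varas [15], continuing [18], minimize instead the closed loop cost, averaged over initial times and states, among feedback laws generated by polynomials. In dimensions 20 and about 40 they obtain cost errors of a few percent with spatial degree four and ten training trajectories. Their convergence theorem, and its extensions to non-smooth value functions [16, 17], keep the dimension fixed. They leave open for which problems the method escapes the curse of dimensionality.

The known estimates that are uniform in the dimension rely on additional structure. Local controllers are nearly optimal for linear-quadratic problems on graphs of moderate growth [27, 32]. Separable approximations of the value function exist if decaying sensitivity is assumed [29]. Distributed controls are nearly optimal for weakly coupled stochastic problems under convexity or smallness conditions [14]. Sharp rates are available for mean field control [23], and limits of decentralized problems on sparse graphs are studied in [1].

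The present work answers the question for non-convex networked problems with bounded Lipschitz data and independent initial states (Hypothesis 2.1), with the error measured per agent. The main result, Theorem 1, compares polynomials with all feedback laws of a given gain, that is, of a given Lipschitz constant. Such a law may use the whole state, and it may be a neural network of any size. On every network its cost is matched within $\varepsilon$ by $O(N)$ local monomials of bounded degree with bounded coefficients. A number of training trajectories independent of $N$ suffices for the minimizer of the sampled cost to do as well (Corollary 1).

This gives a necessary and sufficient condition for near optimality uniformly in $N$ (Theorem 2). We verify it for all data on a class of networks that includes lattices and all-to-all coupling (Theorem 3). On expanders we construct a problem that requires a gain of at least $\frac12\log N-O(1)$ (Theorem 4).

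The proof has two main parts. First, a Lipschitz function of independent inputs can be replaced, on any network, by a local function with almost the same local statistics. This uses active subspaces [8] and is in the spirit of the regularity lemma of [9]. Comparisons of low degree polynomials with local or message passing algorithms are known for particular random models [7, 22], whereas here the network is arbitrary. Second, a local open loop rule can be realized by a static feedback of gradient form, by storing each agent's plan in the fine position of its state. Using the state to carry information goes back to [31], and libraries of stabilized trajectories appear in [30].

Sections 2 and 3 introduce the control and learning problems. Section 4 replaces trajectories by finite dimensional plans. Sections 5 and 6 contain the two parts of the proof, Section 7 the main results, and Section 8 the examples.

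We close with some notation. The Euclidean and operator norms are denoted by $|\cdot|$, the Frobenius norm by $\|\cdot\|_F$, and the Wasserstein distances by $W_1,W_2$. The average over agents is $\langle c_i\rangle=\frac1N\sum_{i=1}^Nc_i$. The Gaussian Poincaré, McDiarmid, Pinsker and Marton inequalities can be found in [5].

## 2 Control theory on networks

Fix integers $q\ge M\ge1$, a matrix $B\in\mathbb R^{q\times M}$ of rank $M$, and $T,\beta>0$, $K\ge1$. A constant is *structural* if it depends only on these quantities, and $C$ always denotes such a constant. Further dependences are written as $C(p)$, $C(n)$ and so on. No constant depends on $N$ or on the network.

There are $N\ge2$ agents with states $y_i\in\mathbb R^q$ and controls $u_i\in\mathbb R^M$. Put $d=qN$ and $\omega=[-1,1]^d$. We consider
$$
\min_u\ J(t_0,y_0,u)=\int_{t_0}^T\Big(\ell(t,y)+\frac\beta2\langle|u_i|^2\rangle\Big)dt+g(y(T)) \tag{1}
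$$
subject to
$$
y_i'=f_i(t,y)+Bu_i,\qquad y(t_0)=y_0, \tag{2}
$$
where
$$
f_i=\sum_ja_{ij}f_{ij}(t,y_i,y_j),\qquad \ell=\frac1N\sum_{i,j}a_{ij}\ell_{ij}(t,y_i,y_j),\qquad g=\frac1N\sum_{i,j}a_{ij}g_{ij}(y_i,y_j).
$$

**Hypothesis 2.1.**

- (a) $A=(a_{ij})$ is symmetric, with non-negative entries and row sums one.
- (b) The functions $f_{ij}$, $\ell_{ij}\ge0$ and $g_{ij}\ge0$ are bounded by $K$ and are $K$-Lipschitz in each argument.
- (c) The initial state has law $\mu=\mu_1\otimes\dots\otimes\mu_N$. Each $\mu_i$ is the image of the standard Gaussian law under a $K$-Lipschitz map $\sigma_i:\mathbb R^q\to[-1,1]^q$.

This hypothesis is in force throughout. The uniform law on $\omega$ satisfies (c). Terms involving a single agent are included, because the rows of $A$ sum to one. The value function is $V=\inf_uJ$.

**Lemma 1.** *(i) Two solutions of (2) with the same initial time satisfy*
$$
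\langle|y_i(t)-\tilde y_i(t)|\rangle\le C\big\langle|y_{0,i}-\tilde y_{0,i}|+\|u_i-\tilde u_i\|_{L^1}\big\rangle,
$$
*and the same holds with $\max_i$ in place of both averages.*

*(ii) There is a structural constant $R$ such that projecting every $u_i(t)$ onto the ball of radius $R$ does not increase $J$.*

*Proof.* We have
$$
|f_i(t,y)-f_i(t,\tilde y)|\le K|y_i-\tilde y_i|+K\sum_ja_{ij}|y_j-\tilde y_j|. \tag{3}
$$
Since $A$ is doubly stochastic, Gronwall's inequality gives (i). By (i), the state costs change by at most $C_0\langle\|u_i-\tilde u_i\|_{L^1}\rangle$, with $C_0$ structural. Take $R=C_0/\beta$ and note that $\frac\beta2(|u_i|^2-R^2)\ge C_0(|u_i|-R)$ when $|u_i|\ge R$. ∎

**Definition 1.** A *strategy* is a measurable map $\mathbf u:(t_0,y_0)\mapsto u\in L^2((0,T);\mathbb R^{MN})$ on $[0,T]\times\omega$. It is *$\Lambda$-stable* if
$$
\|\mathbf u_i(t_0,y_0)-\mathbf u_i(t_0,\tilde y_0)\|_{L^2(t_0,T)}\le\Lambda|y_0-\tilde y_0|\quad\text{for all } i,t_0,y_0,\tilde y_0.
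$$
A continuous feedback law $U:[0,T]\times\mathbb R^d\to\mathbb R^{MN}$ has *gain at most $L$* if $|U(t,y)-U(t,\tilde y)|\le L|y-\tilde y|$.

Stability is required of each agent separately, and each agent may use all of $y_0$. By (3), $f$ is $2K$-Lipschitz in the Euclidean norm. A feedback law of gain at most $L$ therefore generates a $\Lambda$-stable strategy with
$$
\Lambda=\sqrt T\,L\,e^{(2K+|B|L)T}. \tag{4}
$$
The averaged cost of a strategy and the optimal averaged cost are
$$
\mathcal J(\mathbf u)=\frac1T\int_0^T\!\!\int_\omega J(t_0,y_0,\mathbf u(t_0,y_0))\,d\mu\,dt_0,\qquad \mathcal J^*=\frac1T\int_0^T\!\!\int_\omega V\,d\mu\,dt_0 .
$$
We write $\mathcal J(U)$ for the cost of the strategy generated by $U$.

## 3 Statement of the learning problem

Let $\Omega=(-l,l)^d$, where $l\ge1+TK$ is a structural constant fixed in Section 6. As in [15], a function $v\in C([0,T];C^2(\overline\Omega))$ defines the feedback law
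$$
U_{v,i}(t,y)=-\frac1\beta B^\top\nabla_{y_i}v(t,y).
$$
Let $\mathcal D$ be the set of $v$ whose closed loop trajectories from all $(t_0,y_0)\in[0,T]\times\omega$ exist up to time $T$ and stay in $\overline\Omega$. For $v\in\mathcal D$, the closed loop cost is $\mathcal V(t_0,y_0,v)$ and its average is $\mathcal J(v)$. The learning problem is to minimize $\mathcal J(v)$ over a set of polynomials in $\mathcal D$.

To define this set, partition the $MN$ scalar controls into *groups* of two or three. If $M\ge2$, each group is taken within one agent. If $M=1$, any partition will do. Let $\mathcal G_r$ be the graph in which distinct agents $i,j$ are adjacent if $a_{ij}\ge1/r$ or if they share a group. Its degrees are at most $r+2$. Let $\mathcal B_r(i)$ be the ball of radius $r$ about $i$ in $\mathcal G_r$.

We denote by $\mathcal P_n$ the set of polynomials $v_\theta=\sum\theta_{j,\mathbf k}t^jy^{\mathbf k}$ such that

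- $j\le n$, $|\mathbf k|_1\le n$ and $|\theta|_\infty\le n$;
- the agents occurring in any one monomial lie in a common ball $\mathcal B_n(i)$.

There are at most $C(n)N$ such monomials. They are determined by $A$ and the groups, and they lie in the hyperbolic cross $\prod_a(\mathbf k_a+1)\le2^n$.

**Lemma 2.** *The set $\mathcal P_n\cap\mathcal D$ is compact and contains $0$. Each of its elements generates the same strategy as a feedback law of gain at most $C(n)$. On this set,*
$$
|\mathcal V(t_0,y_0,v_\theta)-\mathcal V(\tilde t_0,\tilde y_0,v_{\tilde\theta})|\le C(n)\big(|t_0-\tilde t_0|+\langle|y_{0,i}-\tilde y_{0,i}|\rangle+|\theta-\tilde\theta|_\infty\big). \tag{5}
$$

*Proof.* Each agent occurs in at most $C(n)$ monomials. Hence, on $[0,T]\times\overline\Omega$, we have $|U_{v_\theta,i}|\le C(n)|\theta|_\infty$, and the absolute row and column sums of $D_yU_v$ are at most $C(n)$. Composing $U_v$ with the projection onto $\overline\Omega$ gives the required feedback law. Gronwall's inequality gives (5) and shows that the constraint $v_\theta\in\mathcal D$ is closed. Finally, $0\in\mathcal D$ because $l\ge1+TK$. ∎

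## 4 Finite dimensional plans

Let $B^+=(B^\top B)^{-1}B^\top$ and $P=I-BB^+$. Fix $s\in[0,T)$ and $p\ge1$. Let $\Gamma=\Gamma_{s,p}$ consist of the continuous curves $[s,T]\to\mathbb R^q$ that start in $[-1,1]^q$, are affine on each of $p$ equal subintervals, and have speed at most $K+|B|R$. Through the nodal values, $\Gamma$ is a compact subset of $\mathbb R^{q(p+1)}$.

A *plan* is an element $\gamma\in\Gamma^N$. With $\Delta_i=\gamma_i'-f_i(t,\gamma)$, its cost and its residual are
$$
\mathcal C_s(\gamma)=\int_s^T\Big(\ell(t,\gamma)+\frac\beta2\langle|B^+\Delta_i|^2\rangle\Big)dt+g(\gamma(T)),
$$
$$
\mathcal R_s(y_0,\gamma)=\Big\langle|\gamma_i(s)-y_{0,i}|^2+\int_s^T|P\Delta_i|^2dt\Big\rangle .
$$

**Lemma 3.** *Let $y$ solve (2) from $(s,y_0)$, with $y_0\in\omega$ and $|u_i|\le R$. Its piecewise affine interpolant $\gamma\in\Gamma^N$ satisfies $\mathcal C_s(\gamma)\le J(s,y_0,u)+C/p$ and $\mathcal R_s(y_0,\gamma)\le C/p^2$.*

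*Proof.* The function $t\mapsto f_i(t,y(t))$ is $C$-Lipschitz, and $|\gamma_j-y_j|\le C/p$ for all $j$. Hence $|\Delta_i-B\bar u_i|\le C/p$, where $\bar u_i$ is the mean of $u_i$ on the current subinterval. Now use $PB=0$, $B^+B=I$ and Jensen's inequality. ∎

The numbers $\pi_{ijk}=a_{ij}a_{ik}/N$ form a probability distribution on triples of agents, with uniform marginals. For a random plan $\gamma$, defined jointly with an initial state of law $\mu$, let $\mathsf L_{ijk}(\gamma)$ be the law of $(y_{0,i},\gamma_i,\gamma_j,\gamma_k)$. Set
$$
\operatorname{dist}(\gamma,\tilde\gamma)=\sum_{i,j,k}\pi_{ijk}\,W_1\big(\mathsf L_{ijk}(\gamma),\mathsf L_{ijk}(\tilde\gamma)\big).
$$
Insert $\Delta_i=\sum_ja_{ij}(\gamma_i'-f_{ij})$ and expand the squares. Both $\mathcal C_s$ and $\mathcal R_s$ then take the form $\sum\pi_{ijk}e_{ijk}(y_{0,i},\gamma_i,\gamma_j,\gamma_k)$. The functions $e_{ijk}$ are $C(p)$-Lipschitz uniformly in $s$, because the speeds are bounded and the nodal values control $\int|\gamma_i'-\tilde\gamma_i'|$. Therefore
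$$
|\mathbb E\,\mathcal C_s(\gamma)-\mathbb E\,\mathcal C_s(\tilde\gamma)|+|\mathbb E\,\mathcal R_s(y_0,\gamma)-\mathbb E\,\mathcal R_s(y_0,\tilde\gamma)|\le C(p)\operatorname{dist}(\gamma,\tilde\gamma). \tag{6}
$$

**Definition 2.** An *$r$-local rule* is a measurable map $\Phi(y_0,\xi)\in\Gamma^N$, where $\xi$ is a random element independent of $y_0$, such that $\Phi_i$ depends on $y_0$ only through the agents in $\mathcal B_r(i)$.

All agents may use $\xi$. It will later be frozen and absorbed into the coefficients of the polynomial.

## 5 Localization of stable strategies

**Proposition 1.** *For all $p,\Lambda,\varepsilon$ there is $r=r(p,\Lambda,\varepsilon)$ with the following property. If $F_1,\dots,F_N:\omega\to\Gamma$ are $\Lambda$-Lipschitz, then some $r$-local rule $\Phi$ satisfies $\operatorname{dist}(F,\Phi)\le\varepsilon$.*

*Proof.* Write $y_{0,i}=\sigma_i(h_i)$ with $h$ standard Gaussian in $\mathbb R^d$, and regard $F_i$ as a $K\Lambda$-Lipschitz function of $h$. By disintegration, each $h_i$ can be generated from $y_{0,i}$ and independent randomness. It therefore suffices to find a rule that is local in $h$.

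*Step 1: each agent needs boundedly many linear functionals of $h$.* The matrices $H_i=\mathbb E[DF_i^\top DF_i]$ have trace at most $c_0=q(p+1)K^2\Lambda^2$. For $\tau>0$, let $E_i\subset\mathbb R^d$ be spanned by the $q$ coordinate vectors of agent $i$ and the eigenvectors of $H_i$ with eigenvalue above $\tau$. Its dimension $d_i(\tau)$ satisfies
$$
\sum_{\kappa\ge1}2^{-\kappa}d_i(2^{-\kappa})\le2c_0+q.
$$
Given $\eta>0$, put $\kappa_0=\lceil(2c_0+q)/\eta\rceil$. For some $\tau=2^{-\kappa}$ with $\kappa\le\kappa_0$ we then have
$$
\tau\langle d_i\rangle\le\eta,\qquad d_i\le\bar d:=q+2^{\kappa_0}c_0 .
$$
Let $\Pi_i$ be the orthogonal projection onto $E_i$, let $h'$ be an independent copy of $h$, and put
$$
\hat F_i=F_i\big(\Pi_ih+(I-\Pi_i)h'\big).
$$

Fix a triple $(i,j,k)$ and let $\Pi$ be the projection onto $E_i+E_j+E_k$. The vector $h''=\Pi h+(I-\Pi)h'$ is standard Gaussian, and $h_i''=h_i$. Thus $(y_{0,i},F_i(h''),F_j(h''),F_k(h''))$ has law $\mathsf L_{ijk}(F)$.

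For $a\in\{i,j,k\}$, the argument of $\hat F_a$ is obtained from $h''$ by resampling the component in the range of $\Pi-\Pi_a$. On this range the quadratic form of $H_a$ is at most $\tau$. The Gaussian Poincaré inequality in these directions gives
$$
\mathbb E|F_a(h'')-\hat F_a|^2\le2\operatorname{tr}\big((\Pi-\Pi_a)H_a\big)\le2\tau(d_i+d_j+d_k).
$$
Averaging with respect to $\pi$ yields $\operatorname{dist}(F,\hat F)\le\sqrt{18\eta}$. We fix $\eta$ so that this is at most $\varepsilon/2$. This also fixes $\bar d$.

Let the rows of $\mathcal A_i$ be an orthonormal basis of $E_i$ that begins with the coordinate vectors of agent $i$. Stack the $\mathcal A_i$ into a matrix $\mathcal A$ and put $Z=\mathcal Ah$. Then $\hat F_i=\varphi_i(Z_i,h')$, where
$$
\varphi_i(z,h')=F_i\big(\mathcal A_i^\top z+(I-\Pi_i)h'\big)
$$
is $K\Lambda$-Lipschitz in $z$. The subscript $o$ will select the first $q$ indices of every block, so that $Z_o=h$.

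*Step 2: an almost local substitute for the covariance of $Z$.* For $b>1$, let $Q$ be the spectral projection of $\mathcal A^\top\mathcal A$ for the eigenvalues above $b$. Put $Y=\mathcal A(I-Q)\mathcal A^\top$. Then
$$
\operatorname{tr}Q\le\bar dN/b,\qquad0\le Y\le bI,\qquad Y_{oo}=I-Q .
$$
Let $\mathsf W=I+A+A^2$ and $0<\delta<1$. Call $i,j$ *close* if $\mathsf W_{ij}\ge\delta$. Each agent is close to itself and to at most $3/\delta$ agents in all.

Let $\mathcal M$ act on matrices by retaining the $oo$ entries and the blocks $(i,j)$ of close pairs, and setting all other entries to zero. Let $\hat Y$ be $\mathcal MY$ with its $oo$ part replaced by $I$. Then $\hat Y$ vanishes outside the blocks of close pairs, and $\|\mathcal MY-\hat Y\|_F^2=\operatorname{tr}Q$.

We minimize $\frac12\|\mathcal MX-\hat Y\|_F^2$ over the symmetric matrices $0\le X\le bI$ by the projected gradient method:
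$$
X^0=0,\qquad X^{m+1}=\operatorname{clip}(X^m-\mathcal MX^m+\hat Y).
$$
Here $\operatorname{clip}$ applies $x\mapsto\min(\max(x,0),b)$ to the eigenvalues. The objective is convex with a $1$-Lipschitz gradient. After $m$ steps it therefore exceeds its minimum by at most $\|X^*\|_F^2/(2m)$, where $X^*$ is a minimizer [4, Theorem 10.21]. Since $Y$ is feasible, $X=X^m$ satisfies
$$
\|\mathcal MX-\hat Y\|_F^2\le\bar dN\Big(\frac1b+\frac{b^2}m\Big).
$$
Separating the close pairs from the others, we also have
$$
\sum_{i,j}\mathsf W_{ij}\|X_{ij}-Y_{ij}\|_F^2\le3\|\mathcal M(X-Y)\|_F^2+\delta b^2\bar dN .
$$
Given $\eta_1\in(0,1)$, choose first $b$ and then $\delta$ and $m$, depending only on $\bar d$ and $\eta_1$, so that
$$
\operatorname{tr}Q+\|X_{oo}-I\|_F^2+\sum_{i,j}\mathsf W_{ij}\|X_{ij}-Y_{ij}\|_F^2\le\eta_1N. \tag{7}
$$

Say that a matrix has *range* $\varrho$ if its $(i,j)$ block vanishes unless $i$ and $j$ are joined by a chain of at most $\varrho$ close pairs. Call a matrix *almost local* if its norm is bounded and it can be approximated in operator norm, to any accuracy, by matrices of bounded range. These bounds may depend only on $\bar d,b,\delta,m$ and the accuracy.

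The matrix $\hat Y$ is almost local. The property is preserved by sums, by products, and by restriction to the indices $o$. It is preserved by $\mathcal M$, which does not increase the range and satisfies $|\mathcal MX|\le(1+3\bar d/\delta)|X|$. By the Weierstrass theorem, it is preserved when a fixed continuous function is applied to a symmetric matrix. Hence $X$ is almost local, and so is
$$
\mathcal L=X_{\cdot o}\max(X_{oo},1)^{-1/2}.
$$
Choose $\tilde{\mathcal L}$ of range $\varrho=\varrho(\bar d,\eta_1)$ with $|\mathcal L-\tilde{\mathcal L}|\le\eta_1$.

*Step 3: the rule.* Write $X=SS^\top$. The non-zero eigenvalues of $S_o^\top\max(S_oS_o^\top,1)^{-1}S_o$ have the form $x/\max(x,1)\le1$. Thus $\mathcal L\mathcal L^\top\le X$. Let $\zeta$ be a centered Gaussian vector, independent of $h$ and $h'$, with covariance
$$
X-\mathcal L\mathcal L^\top+\mathcal AQ\mathcal A^\top .
$$
Put $Z'=\mathcal Lh+\zeta$. The covariances of $Z'$ and $Z$ differ by $X-Y$.

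For centered Gaussian laws with covariances $\Sigma,\Sigma'$, the Powers–Størmer inequality [25] gives
$$
W_2^2\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\operatorname{tr}|\Sigma-\Sigma'| .
$$
The pair marginals of $\pi$ are $A/N$, $A/N$ and $A^2/N$. By (7), the $\pi$-average of the $W_2$ distance between $(Z_i,Z_j,Z_k)$ and $(Z_i',Z_j',Z_k')$ is therefore at most $C(\bar d)\eta_1^{1/4}$.

Next, $x+1-2x\max(x,1)^{-1/2}\le|x-1|$ for $x\ge0$. Hence
$$
\mathbb E|Z_o'-h|^2=\operatorname{tr}\big(X_{oo}+Q+I-2X_{oo}\max(X_{oo},1)^{-1/2}\big)\le(\sqrt{q\eta_1}+\eta_1)N .
$$
Define
$$
\Phi_i=\varphi_i\big((\tilde{\mathcal L}h)_i+\zeta_i,\ h'\big).
$$
In the tuple $(\sigma_i(Z_{i,o}),\hat F_i,\hat F_j,\hat F_k)$, replace first $Z$ by $Z'$, then $Z'_{i,o}$ by $h_i$ in the first entry, and finally $\mathcal L$ by $\tilde{\mathcal L}$. Since $h'$ is independent of $Z$ and $Z'$, the estimates above give
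$$
\operatorname{dist}(\hat F,\Phi)\le C(\bar d,\Lambda)\eta_1^{1/4}.
$$
We choose $\eta_1$ so that this is at most $\varepsilon/2$.

It remains to check locality. If $i\ne j$ are close, then $a_{ij}\ge\delta/2$ or $(A^2)_{ij}\ge\delta/2$. In the second case some $k$ satisfies $a_{ik},a_{kj}\ge\delta/8$, since otherwise $(A^2)_{ij}\le\delta/4$. Hence $\Phi$ is $r$-local for $r\ge\max(8/\delta,2\varrho)$. ∎

## 6 Realization of local rules by feedback laws

A feedback law knows neither the initial time nor the initial state. The next result shows that it can nevertheless carry out a local rule.

**Proposition 2.** *For all $r,p$ and $\varepsilon\in(0,1)$ there is $n=n(r,p,\varepsilon)$ with the following property. Let $c:[0,T)\to[0,\infty)$ be integrable. Suppose that for every $s$ there is an $r$-local rule with values in $\Gamma_{s,p}^N$ such that $\mathbb E\,\mathcal C_s\le c(s)$ and $\mathbb E\,\mathcal R_s\le\varepsilon^2$. Then some $v\in\mathcal P_n\cap\mathcal D$ satisfies*
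$$
\mathcal J(v)\le\frac1T\int_0^Tc(s)\,ds+C\varepsilon. \tag{8}
$$

*Proof.* We choose small parameters $\delta,\tau,\rho,w$ in this order, depending only on $r,p,\varepsilon$. We require that $T/\tau$ be an integer, $2\rho<\tau\le\varepsilon$ and $20w<\rho$. The letter $C_1$ denotes constants that may depend on $r,p,\varepsilon,\delta,\tau$, but not on $\rho$ or $w$.

*Step 1: finitely many plans per agent.* For each agent $j$, partition $\mathbb R^q$ into cubic *cells* of side $\varepsilon$. Let $\partial_j$ be the distance from $y_{0,j}$ to the cell boundaries. By averaging over translations of the grid, we can arrange that $\mathbb E\,\partial_j^{-1/2}\le C\varepsilon^{-1/2}$. Then
$$
\mathbb P(\partial_j\le2\delta)\le C\sqrt{\delta/\varepsilon}. \tag{9}
$$
In each cell of positive mass, draw independently a representative from the conditional law of $\mu_j$. Apply the rule to the representatives of the cells containing the $y_{0,j}$. The vector of these representatives has law $\mu$, so $\mathbb E\,\mathcal C_s$ is unchanged and $\mathbb E\,\mathcal R_s\le C\varepsilon^2$.

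We freeze the representatives and $\xi$ at values for which
$$
\mathbb E\,[\mathcal C_s+\mathcal R_s/\varepsilon]\le c(s)+C\varepsilon. \tag{10}
$$
The plan of agent $i$ is now a deterministic function of the cells of the agents in $\mathcal B_r(i)$.

Put $t_k=k\tau$. For $1\le k<T/\tau$, choose $s_k\in[t_{k-1},t_k]$ such that $c(s_k)$ is at most the mean of $c$ on this interval.

*Step 2: a smooth potential.* Put $x=(B^+y_i)_i\in\mathbb R^{MN}$. For a group $G$, let $x_G,u_G,f_G$ be the corresponding components of $x$, $u$ and $(B^+f_i)_i$. Then $x_G'=f_G+u_G$.

Let $\mathcal N_G$ be the union of the balls $\mathcal B_r(i)$ over the agents of $G$. A *label* $\lambda$ assigns a cell of positive mass to each $j\in\mathcal N_G$. Let $\chi_\lambda(y)$ be a product of smooth cutoffs in the variables $y_j$, $j\in\mathcal N_G$. Each cutoff takes values in $[0,1]$, is compactly supported in the open assigned cell, and equals one at the points of the cell at distance at least $\delta$ from its boundary.

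A group has at most $C_1$ indices $\nu=(G,k,\lambda)$. For such an index, the rule for $s_k$ determines the plans $\gamma_i$ of the agents of $G$. Let $\bar x_\nu(t)$ be the $G$-component of $(B^+\gamma_i(t))_i$, continued as a constant to $[0,s_k]$. There is a structural constant $S$ with $|f_G-\bar x_\nu'|\le S$. Take independent offsets $\xi_\nu$, uniform in $[0,\rho)^G$, and put
$$
z_\nu=x_G-\bar x_\nu(t)-\xi_\nu .
$$
Write $\|z\|_\rho$ for the distance from $z$ to $\rho\mathbb Z^G$. We use three auxiliary functions.

- $\Psi(z)=\sum_a\psi(z_a)$. Here $\psi$ is smooth, even and $\rho$-periodic, with $0\le\psi\le\rho$, $0\le\psi'\le1$ on $[0,\rho/2]$, and $\psi'=1$ on $[w,\rho/2-w]$.
- $\Theta(z)=\vartheta(\|z\|_\rho)$. Here $\vartheta$ is smooth, constant near $0$ and zero on $[3w,\infty)$, with $0\le\vartheta'\le1$ and $\vartheta'(2w)=1$.
- $\zeta_k(t)\in[0,1]$ is Lipschitz, has support $[t_k,t_k+2\rho]$, and equals one on $[t_k+w,t_k+\rho]$.

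Define
$$
v_G=\beta\sum_{\nu=(G,k,\lambda)}\Big((S+2)\,\zeta_k(t)\chi_\lambda(y)\Psi(z_\nu)+(3S+6)\,\Theta(z_\nu)\Big).
$$
The first term steers $x_G$ into a thin tube belonging to the observed label, and the second keeps it there.

Call $G$ *separated* if $\|z_\nu-z_{\nu'}\|_\rho>6w$ for all $t$ and all its indices $\nu\ne\nu'$. This depends only on the offsets of $G$. Let $v$ be the sum of the $v_G$ over the separated groups. Since $B^+B=I$, the control of a separated group is
$$
u_G=-\sum_\nu\Big((S+2)\zeta_k\chi_\lambda\nabla\Psi(z_\nu)+(3S+6)\nabla\Theta(z_\nu)\Big)+e_G. \tag{11}
$$
For the other groups it is $e_G$. The term $e_G$ collects the derivatives of the cutoffs $\chi$ of all groups. Since $\Psi\le3\rho$, we have $|e_G|\le C_1\rho\le1$ for small $\rho$.

At any point, at most one term of each kind in (11) is non-zero. Hence all controls $u_i$ and all speeds $|y_i'|$ are bounded by structural constants, and $|z_\nu'|\le S'$ with $S'$ structural. We fix $l$ so that all trajectories starting in $\omega$ remain in $[-l+2,l-2]^d$.

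*Step 3: most groups meet no wrong tube.* Fix $k$ and $t_0\in(t_{k-1}+2\rho,t_k]$. Probabilities refer to $y_0$ and the offsets. We use the following fact:

(∗) A uniform point of the torus $\mathbb R^G/\rho\mathbb Z^G$ lies within $6w$ of a given curve of length at most $C_1$ with probability at most $C_1w/\rho^2$.

Indeed, this neighborhood is covered by $C_1/w$ balls of radius $7w$, and $|G|\ge2$. In particular, $G$ fails to be separated with probability at most $C_1w/\rho^2$.

For an index $\nu=(G,k',\lambda')$, let $T_\nu$ be the first time $t\ge t_0$ at which $(t,y(t))\in\operatorname{supp}(\zeta_{k'}\chi_{\lambda'})$. Put $T_\nu=T$ if there is no such time. Call $\nu$ *exceptional* if one of the following holds:

- $\|z_\nu(t)\|_\rho\le3w$ for some $t\in[t_0,T_\nu]$;
- some coordinate of $z_\nu(T_\nu)$ is within $(S'+1)w$ of $\rho/2+\rho\mathbb Z$.

To bound the probability of this, let $\tilde y$ be the trajectory obtained when $G$ contributes all its terms except those with index $\nu$, whether or not it is separated. This trajectory is independent of $\xi_\nu$, and its agents have speed at most $C_1$.

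If $G$ is separated, uniqueness gives $y=\tilde y$ up to the first time that the trajectory meets $\operatorname{supp}(\zeta_{k'}\chi_{\lambda'})\cup\{\|z_\nu\|_\rho\le3w\}$. So if $\nu$ is exceptional for $y$, it is exceptional for $\tilde y$. By (∗) and the uniformity of $\xi_\nu$, the latter event has probability at most $C_1w/\rho^2$.

Call $G$ *good* if it is separated, none of its indices is exceptional, and $\partial_j>2\delta$ for all $j\in\mathcal N_G$. By (9), we can choose $\delta$, and at the end $w$, so that
$$
\mathbb P(G\text{ is not good})\le C(r)\sqrt{\delta/\varepsilon}+C_1w/\rho^2\le\varepsilon. \tag{12}
$$

*Step 4: good groups follow their plans.* Choose $\tau$ so that no agent moves more than $\delta$ in time $2\tau$. Let $G$ be good, let $\lambda$ be the label of $y_0$, and put $\nu=(G,k,\lambda)$.

On $[t_0,t_k+2\rho]$ the agents of $\mathcal N_G$ stay inside their cells, and $\chi_\lambda(y(t))=1$. Thus $T_\nu=t_k$, while $T_{\nu'}\ge t_k+2\rho$ for the other indices of $G$. Up to time $t_k+2\rho$, only $\nu$ contributes to the sum in (11).

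At time $t_k+w$, every coordinate of $z_\nu$ is within $\rho/2-w$ of $\rho\mathbb Z$. During $[t_k+w,t_k+\rho]$, a coordinate at distance between $w$ and $\rho/2-w$ from $\rho\mathbb Z$ approaches that set with speed at least $(S+2)-S-1=1$. The term $\nabla\Theta$ acts in the same direction. Hence $\|z_\nu(t_k+\rho)\|_\rho\le\sqrt3\,w$. Let $z$ be $z_\nu$ minus the lattice point nearest to it at that time.

While $|z|\le2w$, separation makes the other terms $\nabla\Theta$ vanish. On the sphere $|z|=2w$, the radial velocity is at most
$$
S+1+\sqrt3(S+2)-(3S+6)<0 .
$$
Therefore $|z|<2w$ on $[t_k+\rho,T]$.

On this interval,
$$
z'=a(t)-(3S+6)\nabla\Theta(z)+e(t),\qquad a=f_G-\bar x_\nu' .
$$
The supremum and the total variation of $a$ are at most $Cp$. The remainder $e$ consists of $e_G$ and the terms containing some $\zeta_{k'}$, so $\int|e|\le C_1\rho$. Multiply by $z'$ and integrate the term $a\cdot z'$ by parts. Using $|z|\le2w$ and $|\Theta|\le3w$, we get $\int|z'|^2\le Cpw+C_1\rho$. Adding the interval $[t_k,t_k+\rho]$ and taking $\rho$ small gives
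$$
\int_{t_k}^T|x_G'-\bar x_\nu'|^2dt\le C_1\rho\le\varepsilon^2. \tag{13}
$$

*Step 5: the cost.* Let $\gamma$ be the plan assigned to $y_0$ by the rule for $s_k$. By (12), (13) and the speed bounds,
$$
\mathcal E=\Big\langle\int_{t_k}^T|B^+(y_i'-\gamma_i')|\,dt\Big\rangle
$$
has expectation at most $C\varepsilon$. We have the identities
$$
y_i'-\gamma_i'=BB^+(y_i'-\gamma_i')+P\big(f_i(t,y)-f_i(t,\gamma)\big)-P\Delta_i,
$$
$$
u_i-B^+\Delta_i=B^+(y_i'-\gamma_i')-B^+\big(f_i(t,y)-f_i(t,\gamma)\big).
$$
Also $\langle|y_i(t_k)-\gamma_i(t_k)|\rangle\le C\tau+\mathcal R_{s_k}^{1/2}$. By (3) and Gronwall's inequality,
$$
\sup_{[t_k,T]}\langle|y_i-\gamma_i|\rangle+\Big\langle\int_{t_k}^T|u_i-B^+\Delta_i|\,dt\Big\rangle\le C\big(\tau+\mathcal E+\mathcal R_{s_k}^{1/2}\big).
$$
Both $u_i$ and $B^+\Delta_i$ are bounded by $C$, and $\mathcal R_{s_k}^{1/2}$ can be absorbed by Young's inequality. We obtain
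$$
\mathcal V(t_0,y_0,v)\le\mathcal C_{s_k}+\mathcal R_{s_k}/\varepsilon+C(\varepsilon+\mathcal E).
$$
By (10), the expectation of the right side is at most $c(s_k)+C\varepsilon$.

The initial times not yet treated have measure at most $\tau+2\rho T/\tau\le C\varepsilon$ for small $\rho$, and for them $\mathcal V\le C$. So (8) holds in expectation over the offsets. We fix offsets for which it holds.

*Step 6: polynomials.* Each $v_G$ depends on $t$ and on at most $C(r)$ variables, whose agents lie in a ball $\mathcal B_{r+1}(i)$. The functions $v_G$ and $\nabla_yv_G$ are bounded and Lipschitz, with constants depending only on $r,p,\varepsilon$. By the Arzelà–Ascoli theorem, all such functions of $\kappa$ state variables lie in a fixed compact subset of $C([0,T];C^1([-l,l]^\kappa))$.

Polynomials are dense in this space. For each $\eta>0$, a finite list of polynomials, independent of the problem, therefore approximates all the $v_G$ within $\eta$. Sum the approximants over the separated groups and drop the terms independent of $y$. Every agent belongs to at most $C(r)$ sets $\mathcal N_G$. The sum $\tilde v$ thus lies in $\mathcal P_n$ with $n=n(r,p,\varepsilon,\eta)$, and
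$$
\max_i|U_{\tilde v,i}-U_{v,i}|\le C(r)\eta\quad\text{on }[0,T]\times\overline\Omega .
$$
The maps $f$ and $U_v$ are Lipschitz for the norm $\max_i|y_i|$, with constant $C(r,p,\varepsilon)$. By Gronwall's inequality, the states and controls of the two closed loops differ in this norm by at most $C(r,p,\varepsilon)\eta$, as long as both states lie in $\overline\Omega$. For small $\eta$ the trajectories of $\tilde v$ cannot reach $\partial\Omega$. Hence $\tilde v\in\mathcal D$, and $\mathcal J(\tilde v)\le\mathcal J(v)+\varepsilon$. ∎

## 7 Polynomial learning problem

**Theorem 1.** *For all $\Lambda,\varepsilon>0$ there is $n$, depending only on $\Lambda$, $\varepsilon$ and the structural constants, such that every problem satisfying Hypothesis 2.1 has*
$$
\min_{v\in\mathcal P_n\cap\mathcal D}\mathcal J(v)\le\mathcal J_\Lambda+\varepsilon,\qquad \mathcal J_\Lambda:=\inf\{\mathcal J(\mathbf u):\mathbf u\text{ is $\Lambda$-stable}\}.
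$$
*In particular, with $\Lambda$ given by (4), the minimum is at most $\mathcal J(U)+\varepsilon$ for every feedback law $U$ of gain at most $L$.*

*Proof.* Let $\mathbf u$ be $\Lambda$-stable. By Lemma 1(ii) we may assume $|\mathbf u_i|\le R$, since the projection preserves stability.

Let $\varepsilon'\in(0,1)$. For each $s$, let $F^s(y_0)\in\Gamma^N_{s,p}$ be the interpolant of the trajectory from $(s,y_0)$. By Lemma 3 there is $p=p(\varepsilon')$ such that
$$
\mathcal C_s(F^s)\le J(s,y_0,\mathbf u)+\varepsilon'/2,\qquad\mathcal R_s(y_0,F^s)\le\varepsilon'^2/2 .
$$
By the maximum version of Lemma 1(i), each $F_i^s$ is $C(p)(1+\Lambda)$-Lipschitz. Proposition 1 and (6) give $r$-local rules, with $r$ independent of $s$ and of $\mathbf u$, such that
$$
\mathbb E\,\mathcal C_s\le c(s):=\mathbb E\,J(s,y_0,\mathbf u)+\varepsilon',\qquad\mathbb E\,\mathcal R_s\le\varepsilon'^2 .
$$
Proposition 2 yields $v\in\mathcal P_n\cap\mathcal D$ with $\mathcal J(v)\le\mathcal J(\mathbf u)+C\varepsilon'$. Choose $C\varepsilon'\le\varepsilon$ and take the infimum over $\mathbf u$. ∎

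The estimate passes to the penalized problem of [15] and to Monte Carlo training.

**Corollary 1.** *Let $\Lambda,\varepsilon,n$ be as in Theorem 1. There are $\alpha_0,c_1,N_0>0$, depending on the same quantities as $n$, with the following properties.*

*(a) Take any finite set of monomials containing those of $\mathcal P_n$, such as the hyperbolic cross $\prod_a(\mathbf k_a+1)\le2^n$ with time degree $n$. For $0<\alpha\le\alpha_0$ and $\varkappa\in[0,1]$, every global minimizer of*
$$
\mathcal J(v_\theta)+\frac\alpha N\Big(\frac{1-\varkappa}2|\theta|^2+\varkappa|\theta|_1\Big),\qquad v_\theta\in\mathcal D,
$$
*satisfies $\mathcal J(v_\theta)\le\mathcal J_\Lambda+2\varepsilon$.*

*(b) Draw $N_s\ge N_0$ independent samples $(t_0^m,y_0^m)$ from the product of the uniform law on $[0,T]$ and $\mu$. With probability at least $1-4e^{-c_1N_s}$, every global minimizer $\hat v$ of $\frac1{N_s}\sum_m\mathcal V(t_0^m,y_0^m,v)$ over $\mathcal P_n\cap\mathcal D$ satisfies $\mathcal J(\hat v)\le\mathcal J_\Lambda+2\varepsilon$.*

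*Proof.* (a) On $\mathcal P_n$ the penalty is at most $C(n)\alpha$.

(b) It suffices to bound the difference between the sampled cost and $\mathcal J$ by $\varepsilon/2$, uniformly on $\mathcal P_n\cap\mathcal D$. By (5), this set has a net of at most $e^{C(n,\varepsilon)N}$ elements that approximates $\mathcal V$ uniformly within $\varepsilon/8$.

Condition on the initial times. For fixed $v$, the sampled cost is a function of $N_sN$ independent agent states. By (5), each of them changes it by at most $C(n)/(N_sN)$. McDiarmid's inequality bounds the probability of a deviation $\varepsilon/8$ from the conditional mean by $2e^{-c_2N_sN}$, with $c_2=c_2(n,\varepsilon)>0$. For $N_s\ge N_0$, the union bound over the net is at most $2e^{-c_2N_s/2}$.

Finally, all the functions $t_0\mapsto\int\mathcal V\,d\mu$ are $C(n)$-Lipschitz. The conditional mean therefore differs from $\mathcal J(v)$ by at most $C(n)$ times the Kolmogorov distance between the empirical and the uniform law of the times. This distance exceeds $x$ with probability at most $2e^{-2N_sx^2}$ [20]. ∎

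**Theorem 2.** *Consider a family of problems satisfying Hypothesis 2.1 with the same structural constants. The following statements are equivalent.*

1. *For every $\varepsilon>0$ there is $n$ such that each problem has some $v\in\mathcal P_n\cap\mathcal D$ with $\mathcal J(v)\le\mathcal J^*+\varepsilon$.*
2. *For every $\varepsilon>0$ there is $L$ such that each problem has a feedback law $U$ of gain at most $L$ with $\mathcal J(U)\le\mathcal J^*+\varepsilon$.*
3. *For every $\varepsilon>0$ there is $\Lambda$ such that each problem has a $\Lambda$-stable strategy $\mathbf u$ with $\mathcal J(\mathbf u)\le\mathcal J^*+\varepsilon$.*

*Proof.* Lemma 2 gives 1 ⇒ 2, formula (4) gives 2 ⇒ 3, and Theorem 1 gives 3 ⇒ 1. ∎

**Remark 1.** Statement 3 concerns nearly optimal open loop controls only. The optimal controls may be non-unique and discontinuous in $y_0$, and $V$ may be non-differentiable.

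**Remark 2.** The value of $n$ produced by the proof is extremely large. Nothing is asserted about the convergence of gradient methods to the global minimizers. Unbounded data are covered only after a cutoff. The spectral discretization of the Allen–Cahn equation in [15] is not covered, since it has only three controls and its coupling grows under refinement.

## 8 Examples

### 8.1 Lattices and mean field networks

Call a family of weight matrices *fragmentable* if for every $\eta>0$ there is $m_0$ such that the agents of each member can be partitioned into blocks of size at most $m_0$ with
$$
\frac1N\sum_{i\not\sim j}a_{ij}^2\le\eta. \tag{14}
$$
Here $i\not\sim j$ means that $i$ and $j$ lie in different blocks.

This combines hyperfiniteness [10] with the mean field condition $\operatorname{tr}A^2=o(N)$ of [3, 14]. It holds for nearest neighbor coupling on subsets of a lattice of fixed dimension, with cubes as blocks. It holds if $\max a_{ij}\to0$ as $N\to\infty$, with single agents as blocks for large $N$. It also holds for convex combinations of these two kinds.

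**Theorem 3.** *If the weight matrices form a fragmentable family, the statements of Theorem 2 hold for all data satisfying Hypothesis 2.1 with fixed structural constants.*

*Proof.* By Lemma 1, for each $s$ there is a piecewise constant choice $y_0\mapsto u$ of nearly optimal controls with $|u_i|\le R$. We argue as for Theorem 1, with $c(s)=\mathbb E\,V(s,y_0)+\varepsilon'$. It then suffices to prove the conclusion of Proposition 1 for an arbitrary measurable $F:\omega\to\Gamma^N$, with $r$ depending only on $p$, the accuracy and the family. We use the conditioning method of [21, 26]; see [6] for a related application.

Fix $\eta\in(0,1)$. Partition $[-1,1]^q\times\Gamma$ into at most $\kappa=\kappa(p,\eta)$ sets of diameter at most $\eta$, where $\kappa\ge3$. Let $X_i$ be the set containing $(y_{0,i},F_i)$. Put $\vartheta=\eta^2/\log\kappa$.

Choose $m$ uniformly in $\{0,\dots,\lceil\vartheta N\rceil-1\}$, and then $m$ independent uniform agents. Let $\xi$ record these choices and the values $X_j$ of the chosen agents. With $\mathrm I$ denoting mutual information,
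$$
\mathrm I(y_0;\xi)\le\eta^2N,\qquad\sum_j\mathrm I(X_i,X_k;X_j\mid\xi)\le\frac{2\log\kappa}\vartheta .
$$
The first bound follows from $m\le\vartheta N$. For the second, the information gained about $(X_i,X_k)$ in $\lceil\vartheta N\rceil$ successive draws sums to at most $2\log\kappa$, by the chain rule.

Let $\epsilon_{j|ik}$ be the expected total variation distance, given $\xi$, between the law of $(X_i,X_k,X_j)$ and the product of the laws of $(X_i,X_k)$ and $X_j$. Pinsker's inequality gives $\sum_j\epsilon_{j|ik}^2\le\vartheta^{-1}\log\kappa$. By the Cauchy–Schwarz inequality,
$$
\sum_{i\not\sim j,\ k}\pi_{ijk}\,\epsilon_{j|ik}\le\Big(\frac{\log\kappa}\vartheta\cdot\frac1N\sum_{i\not\sim j}a_{ij}^2\Big)^{1/2}. \tag{15}
$$
Choose blocks of size at most $m_0$ for which the right side is at most $\eta/2$. Split each block into its connected components in $\mathcal G_r$. This increases the left side of (14) by at most $1/r$. For large $r\ge m_0$, the right side of (15) is still at most $\eta$, and the block of $i$ lies in $\mathcal B_r(i)$.

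Given $\xi$, draw $(y^*,\gamma^*)$ independently on the blocks, each block having the conditional law of $(y_0,F)$ on it. The law of $(X_i,X_j,X_k)$ then changes in total variation by at most
$$
2\big(\mathbf 1_{i\not\sim j}\,\epsilon_{j|ik}+\mathbf 1_{i\not\sim k}\,\epsilon_{k|ij}\big).
$$
This is immediate if at most one of $j,k$ lies outside the block of $i$. If both do, compare both laws with the product of the three marginals. Hence $(y^*,\gamma^*)$ is within distance $C(p)\eta$ of $(y_0,F)$.

Marton's inequality states that a law with relative entropy $\mathsf H$ with respect to a product of $m'$ factors can be coupled to that product so that at most $\sqrt{m'\mathsf H/2}$ coordinates differ on average. Apply it to the conditional law of $y^*$ on each block, independently over the blocks. Since $\mu$ is a product, the expected relative entropies sum to at most $\mathrm I(y_0;\xi)$.

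We obtain a new initial state that differs from $y^*$ at no more than $\eta N$ agents on average. Its conditional law given $\xi$ is $\mu$, so it is independent of $\xi$. On each block, $\gamma^*$ can be generated from this initial state on the block, from $\xi$, and from independent randomness. This is an $r$-local rule within distance $C(p)\eta$ of $F$. ∎

**Remark 3.** The collision avoidance problem of [15, Section 8.3] has $a_{ij}=1/N$ and $f=0$. Its initial states are independent and uniform on annular sectors. After rescaling, and after cutting off the quadratic terminal cost at a fixed level, it satisfies Hypothesis 2.1 uniformly in the number of agents. For this version, Theorem 3 and Corollary 1 show that a degree and a number of training trajectories independent of the number of agents suffice for any given accuracy.

### 8.2 Expander networks

The next example uses expander codes [28]. The argument is of the overlap gap type [11]; compare also the sampling lower bound in [19].

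**Theorem 4.** *There are fixed structural constants, a constant $C_0$, and problems satisfying Hypothesis 2.1 on graphs of fixed degree, for infinitely many $N$, such that every feedback law of gain $L\le\frac12\log N-C_0$ has $\mathcal J(U)\ge\mathcal J^*+1$. In these problems $f=0$, $\ell=0$, $B=I$ and $\mu$ is uniform.*

*Proof.* *The problem.* Let $T=\beta=1$, and choose a large $q=M$ for which the following exist.

- A subgroup $\mathsf C\subset\{\pm1\}^q$ with at least $2^{3q/4}$ elements and Hamming distance at least $q/30$ (Gilbert–Varshamov bound [12]).
- Infinitely many simple $q$-regular graphs whose normalized adjacency matrix $A$ has second largest eigenvalue at most $1/120$ (Ramanujan graphs; see [13, 24]).

Index the coordinates of $y_i$ by the edges at $i$. Put $\kappa=1/240$, $\eta=\kappa/20$ and $K_0=32q^2/\eta^2$. For an edge $e=\{i,j\}$, define
$$
g_{ij}=K_0\min\big\{1,\ \operatorname{dist}(y_i,\mathsf C)+|y_{i,e}-y_{j,e}|\big\},
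$$
where $\operatorname{dist}$ is the Euclidean distance.

*An upper bound for $V$.* The zeros of $g$ are the sign assignments to the $Nq/2$ edges that satisfy at most $Nq/4$ parity conditions. Hence there is a set of at least $Nq/4$ edges whose signs can be chosen freely and determine the others. On these edges take the sign of $y_{0,i,e}+y_{0,j,e}$.

The resulting zero $\bar y$ satisfies $\mathbb E\,y_0\cdot\bar y\ge\frac23\cdot\frac{Nq}4$, because the remaining edges contribute mean zero. Thus $\mathbb E\langle|\bar y_i-y_{0,i}|^2\rangle\le q$. Moving to $\bar y$ at constant speed gives
$$
\mathbb E\,V(t_0,y_0)\le\frac q{2(1-t_0)}. \tag{16}
$$

*A gap between terminal states.* Fix $t_0\le1/2$ and a feedback law of gain at most $L$. Its terminal state $Y$ is an $e^L$-Lipschitz function of $y_0$. We show that its expected cost exceeds $\mathbb EV$ by at least $q/8$. By (16) we may assume that this cost is at most $2q$.

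Let $\hat Y_i$ be a point of $\mathsf C$ nearest to $Y_i$. Call $i$ *faulty* if $g_{ij}$ or $g_{ji}$ is at least $K_0\eta$ at $Y$ for some neighbor $j$. The expected fraction of faulty agents is at most $2q\,\mathbb Eg(Y)/(K_0\eta)\le\eta/8$. If $i$ is not faulty, then $|Y_i-\hat Y_i|<\eta$, and $\hat Y_{i,e}=\hat Y_{j,e}$ on every edge $e=\{i,j\}$.

For two terminal states $Y,Y'$, let $\phi$ be the fraction of agents that are faulty for either. Let $\varsigma$ be the density of $\mathcal S=\{i:\hat Y_i\ne\hat Y_i'\}$, and put $D=\langle\min(1,|Y_i-Y_i'|)\rangle$. Then
$$
|D-\varsigma|\le2\eta+\phi. \tag{17}
$$
An agent of $\mathcal S$ that is faulty for neither state has at least $q/30$ neighbors in $\mathcal S$. The eigenvalue bound, used as in [2], gives
$$
\frac{\varsigma-\phi}{30}\le\frac1N\mathbf 1_{\mathcal S}^\top A\mathbf 1_{\mathcal S}\le\varsigma^2+\frac\varsigma{120}.
$$
Consequently
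$$
\varsigma\le2\phi\quad\text{or}\quad\varsigma>1/120. \tag{18}
$$

*Concentration.* Write $y_0=\sigma(h)$, where $\sigma$ is the coordinatewise monotone map from the Gaussian to the uniform law. It is $1$-Lipschitz. Let $h'$ be an independent copy of $h$, and let $Y'$ be the terminal state from $\sigma(h\cos\vartheta+h'\sin\vartheta)$.

The mean $\mathbb ED$ is continuous in $\vartheta$ and vanishes at $\vartheta=0$. The Poincaré inequality gives $\operatorname{Var}D\le4e^{2L}/N\le\kappa^2/64$, if $C_0$ is large.

Suppose that $\mathbb ED=\kappa$ for some $\vartheta$. With probability at least $1/2$ we then have both $|D-\kappa|\le\kappa/4$ and $\phi\le\eta$. On this event (17) gives $0.6\kappa\le\varsigma\le1.4\kappa$, which contradicts (18). Hence at $\vartheta=\pi/2$ we have $\mathbb ED<\kappa$, and so $\mathbb E\varsigma\le\kappa+3\eta$.

For $\vartheta=\pi/2$, the state $Y'$ is independent of the centered vector $y_0$. Therefore
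$$
\mathbb E\langle y_{0,i}\cdot\hat Y_i\rangle=\mathbb E\langle y_{0,i}\cdot(\hat Y_i-\hat Y_i')\rangle\le2q\,\mathbb E\varsigma\le3q\kappa .
$$
Replacing $\hat Y_i$ by $Y_i$ lowers $|\hat Y_i-y_{0,i}|^2$ by at most $4q\eta$ for a non-faulty agent, and by at most $4q$ for a faulty one. Thus
$$
\mathbb E\langle|Y_i-y_{0,i}|^2\rangle\ge\frac{4q}3-6q\kappa-5q\eta\ge\frac{5q}4 .
$$
The expected control cost is then at least $5q/(8(1-t_0))$, which exceeds the bound (16) by at least $q/8$. Integrating over $t_0\le1/2$ gives $\mathcal J(U)-\mathcal J^*\ge q/16\ge1$. ∎

**Remark 4.** In Theorem 1, the number $n$ cannot stay bounded if the gain is allowed to grow with $N$, however slowly. Take many disjoint copies of the example with $N'$ agents. By Theorem 3, applied to the single network of size $N'$, there is a feedback law with error $1/N'$ whose gain depends only on $N'$. Conditionally on the initial states of the other copies, the lower bound above applies to each copy. So for fixed $n$, every element of $\mathcal P_n\cap\mathcal D$ has error at least one when $N'$ is large. It remains to let $N'$ grow sufficiently slowly with $N$.

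## 9 Conclusion

For networked problems satisfying Hypothesis 2.1, local polynomials of bounded degree with bounded coefficients attain, up to any given tolerance, every expected cost per agent that a feedback law of bounded gain attains. The number of monomials is linear in the dimension, and the number of training trajectories does not depend on it. These polynomials are therefore nearly optimal uniformly in the dimension exactly when near optimality is possible with bounded gain. This is always so on fragmentable networks, and it can fail on expanders. Practical bounds on the degree and the analysis of the training algorithm remain open.
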